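# The overhang law of planar acoustic holography: how accurately a finite array determines sound power

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper quantifies how accurately the sound power of a planar source is determined by the pressure on a finite parallel aperture. The source radiates in free field at a fixed frequency, lies in a known bounded Lipschitz region, and has bounded $L^2$ norm. Let $d$ be the stand-off distance, $\delta$ the data error, and $\theta(\rho)=\frac2\pi\arctan e^{\pi\rho/2d}$. If the aperture overhangs the source region by $\rho\ge0$ on all sides, the sound power and the whole directivity pattern are determined to within $O(\delta^\vartheta)$ for every $\vartheta<\theta(\rho)$. If the source region overhangs the aperture by $\rho$, no exponent above $\theta(-\rho)$ is possible. When the two coincide, the optimal exponent is therefore exactly $1/2$, whatever the shape, frequency and stand-off. For $\rho>0$, the value $\theta(\rho)$ is optimal among estimates whose constant does not depend on the source region. Finally, with white Gaussian noise and arrays that become suitably dense as the noise vanishes, empirical Bayesian regularization attains every exponent below $\theta(\rho)$ without knowing the noise level, even for monopole sources.

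*Keywords:* Inverse problems, acoustical holography, sound power, finite aperture, Hölder stability, empirical Bayesian regularization.

## 1. Introduction

A microphone array is expected both to map a source and to say how much sound it radiates. The first task is severely ill-posed, because fine details are carried by evanescent waves [3, 4]. The second involves only propagating waves, so evanescent decay would not hinder it if an entire plane were measured. A real array, however, misses the sound that leaves sideways. Every estimate of sound power thus rests on an extrapolation beyond the aperture.

Pereira, Antoni and Leclère [1], following Ref. [2], selected the Tikhonov parameter by an empirical Bayesian criterion and asked how sensitive each reconstructed quantity is to this choice. They found the sound power remarkably insensitive, in an example where the array was no larger than the source grid. Insensitivity does not imply accuracy, since all the regularized solutions might miss the same part of the radiation. Two questions follow. How accurately do finite-aperture data determine the sound power? And does the automatic method reach that accuracy?

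In acoustics and antenna metrology, truncation of the aperture is handled by geometrical rules [5, 6] and by extrapolation or patch algorithms [7, 8]. The theory of unique continuation gives conditional stability estimates [9–11], generally with unspecified Hölder exponents. Sharp exponents are known for the continuation of a holomorphic function of one variable [12–14]. Along a strip they decay exponentially with the distance from the data [14], so they give no exponent on the whole hologram plane. Eigenvalues of convolution operators truncated to an interval were studied by Widom [15]. The closest geometry arises in the static problem of estimating a net magnetic moment from a planar scan, which has been treated through bounded extremal problems [16] and large-aperture asymptotics [17]. Marginal likelihood has itself been analysed for spline and sequence models [18, 19]. To my knowledge, no optimal stability exponent for the sound power on a finite planar aperture was known.

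The paper establishes the following results for planar sources in free field, at fixed frequency and in the limit of small noise.

- An explicit Hölder exponent is given for the sound power and the radiated field. For the power, it depends only on the ratio of overhang to stand-off.
- A reciprocal obstruction is proved for apertures contained in the source region. The two bounds meet at $1/2$ when aperture and source region coincide.
- For positive overhang, the exponent is shown to be optimal among estimates that are uniform in the source region.
- On sufficiently dense arrays with white Gaussian noise, the criterion of Ref. [1] is proved to attain the exponent up to an arbitrarily small loss.

Section 2 states the problem and Section 3 gives the stability results. Section 4 explains their physical origin, and Section 5 treats Bayesian regularization. The proofs are in the appendices.

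## 2. The inverse acoustic problem on a finite aperture

### 2.1. General statement

Fix the wavenumber $k>0$ and the stand-off $d>0$. The source region $\Gamma$ lies in the plane $z=0$ and the aperture $A$ in the plane $z=d$. Both are identified with non-empty bounded Lipschitz domains of $\mathbb R^2$. A source $q\in L^2(\Gamma)$, extended by zero, radiates the field

$$u_q(x,z)=\int_\Gamma\frac{e^{ikR}}{4\pi R}\,q(y)\,dy,\qquad R=\sqrt{|x-y|^2+z^2}.$$

Write $Hq=u_q(\cdot,d)$. Only the restriction of $Hq$ to $A$ is measured. With $\hat q(\xi)=\int q(x)e^{-i\xi\cdot x}dx$, Weyl's formula [4] reads

$$\widehat{Hq}=\sigma\hat q,\qquad \sigma=\frac{e^{-d\mu}}{2\mu},\qquad \mu(\xi)=\begin{cases}\sqrt{|\xi|^2-k^2},&|\xi|>k,\\-i\sqrt{k^2-|\xi|^2},&|\xi|<k.\end{cases}\tag{1}$$

The function $Hq$ is real-analytic, so its restriction to $A$ determines $q$.

Unmarked norms are $L^2$ or Euclidean norms, and $P(D)$ is the Fourier multiplier with symbol $P$. The letters $c,C$ denote positive constants, independent of the noise level, that may change from line to line.

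### 2.2. Quantities of interest

Up to a physical constant, the sound power is

$$W(q)=\int_{|\xi|<k}\frac{|\hat q(\xi)|^2}{|\mu(\xi)|}\,d\xi .\tag{2}$$

Likewise, $W(q-q')^{1/2}$ is proportional to the $L^2$ distance between the complex far-field patterns of $q$ and $q'$, taken over all directions. The field at height $z>0$ is measured by

$$E_z(q)^2=\int_{\mathbb R^2}\nu(\xi)\,e^{-2z|\xi|}\,|\hat q(\xi)|^2\,d\xi,\qquad \nu=1+|\mu|^{-1}.\tag{3}$$

This norm controls the normal velocity in $L^2$ of the entire plane at height $z$, and the pressure uniformly on any higher plane. It also controls the power:

$$W(q)^{1/2}\le e^{kz}E_z(q),\qquad |W(q)-W(q')|\le W(q-q')^{1/2}\,W(q+q')^{1/2}.\tag{4}$$

Define the *sound power exponent* $\Theta(\Gamma,A)$ as the supremum of the $\vartheta\ge0$ for which some constant $C$ satisfies

$$|W(q)-W(q')|\le C\,\|Hq-Hq'\|_{L^2(A)}^{\vartheta}\quad\text{whenever }\|q\|,\|q'\|\le1 .$$

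It is the fraction of the accurate digits of the data that is guaranteed to survive in the sound power.

### 2.3. The overhang function

For $\rho>0$ let $\Gamma_\rho=\{x:\operatorname{dist}(x,\Gamma)<\rho\}$, and let $\Gamma_0=\Gamma$. Define $A_\rho$ in the same way. For real $\rho$, put

$$\theta(\rho)=\frac2\pi\arctan\exp\Big(\frac{\pi\rho}{2d}\Big).\tag{5}$$

This function increases from $0$ to $1$ and satisfies $\theta(\rho)+\theta(-\rho)=1$.

| $\rho/d$ | $-2$ | $-1$ | $-1/2$ | $0$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|---|---|---|
| $\theta(\rho)$ | 0.03 | 0.13 | 0.27 | 0.50 | 0.73 | 0.87 | 0.97 |

## 3. How accurately does a finite array determine the sound power?

### 3.1. Apertures that cover the source

**Theorem 1.** *Let $A\supset\Gamma_\rho$ with $\rho\ge0$, let $z>0$, and let*

$$0<\vartheta<\min\{z/d,\ \theta(\rho)\}.$$

*There is a constant $C$ such that, for all $0<\delta\le1$ and $q\in L^2(\Gamma)$,*

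$$\|q\|\le1\ \text{ and }\ \|Hq\|_{L^2(A)}\le\delta\quad\Longrightarrow\quad E_z(q)\le C\delta^{\vartheta}.\tag{6}$$

*In particular, taking $z=d$, one has $W(q)^{1/2}\le C\delta^\vartheta$ for every $\vartheta<\theta(\rho)$. If $\rho>0$, the constant depends only on $k,d,\rho,z,\vartheta$, and not on $\Gamma$ or $A$.*

PROOF. See Appendices A and B.

The theorem is meant to be applied to the difference of two bounded sources that fit the same data.

### 3.2. Apertures contained in the source region

**Theorem 2.** *Let $\Gamma\supset A_\rho$ with $\rho\ge0$, let $\vartheta>\theta(-\rho)$, and let $q_0$ be any non-zero element of $L^2(\Gamma)$. There are $v_n\in L^2(\Gamma)$ with $\|v_n\|=1$ and $\delta_n=\|Hv_n\|_{L^2(A)}\to0$ such that*

$$W(q_0+v_n)-W(q_0-v_n)\ge n\,\delta_n^{\vartheta}.$$

PROOF. See Appendix C.

The obstruction is thus present around every non-zero source. Equation (4) and a rescaling of the sources give the following.

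**Corollary (overhang law).** *For $\rho\ge0$,*

$$A\supset\Gamma_\rho\ \Longrightarrow\ \Theta(\Gamma,A)\ge\theta(\rho),\qquad\quad \Gamma\supset A_\rho\ \Longrightarrow\ \Theta(\Gamma,A)\le\theta(-\rho).$$

*In particular, $\Theta(\Gamma,\Gamma)=1/2$ for every bounded Lipschitz domain $\Gamma$ and all $k,d>0$.*

### 3.3. Optimality for positive overhang

**Theorem 3.** *Let $\rho>0$ and $\vartheta>\theta(\rho)$. For every sufficiently small $\delta$ there are a disc $\Gamma$, depending on $\delta$, and a source $q\in L^2(\Gamma)$ with*

$$\|q\|\le1,\qquad \|Hq\|_{L^2(\Gamma_\rho)}\le\delta,\qquad W(q)^{1/2}\ge\delta^{\vartheta}.$$

*If instead $\vartheta>z/d$ for some $z>0$, the same holds with $E_z(q)$ in place of $W(q)^{1/2}$.*

PROOF. See Appendix D.

For $\rho>0$, the number $\min\{z/d,\theta(\rho)\}$ is therefore the exact supremum of the exponents for which (6) holds with a constant independent of the source region.

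### 3.4. Discussion

1. *Comparison with an infinite array.* The classical exponent for back-propagation from an infinite hologram to height $z<d$ is $z/d$. A finite aperture achieves it, up to an arbitrarily small loss, on every entire plane with $z\le\theta(\rho)d$. An array that just covers the source does so up to half the stand-off.

2. *Array design.* For large $\rho/d$ one has $1-\theta(\rho)=\theta(-\rho)\sim\frac2\pi e^{-\pi\rho/2d}$. An overhang of two stand-offs guarantees an exponent above $0.97$. A deficit of two stand-offs on all sides leaves less than $0.03$.

3. *Role of frequency.* The exponents do not depend on $k$. The constants do, and they may be very large when $kd$ is large. The theorems concern vanishing noise at fixed frequency, so they do not conflict with geometrical rules for high frequencies at fixed noise [5].

## 4. Physical interpretation in terms of reciprocity

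Suppose that $A=\Gamma$ and place a phase-conjugated copy of the source on the array. Its interaction with the measured field is

$$\int_A Hq\;\bar q\,dx=\frac1{4\pi^2}\int_{\mathbb R^2}\sigma|\hat q|^2\,d\xi .\tag{7}$$

The left side involves only the aperture and is at most $\delta$ in modulus. Apart from the phase of $\sigma$, the right side is an energy of the field on the whole mid-plane $z=d/2$. An energy of order $\delta$ means an amplitude of order $\delta^{1/2}$.

For the Laplace kernel, the positivity of (7) is an instance of reflection positivity [20]. Propagating waves destroy it, but a differential operator applied to the data restores it without enlarging the aperture.

An overhang leaves room to spread the copy by a window of radius $\rho$. The window should amplify low wavenumbers as much as the decay $e^{-d|\xi|}$ allows. A hyperbolic analogue of the Dolph–Chebyshev window [21] does this and produces (5). Exchanging the source and the array turns the resulting estimate into an obstruction, which accounts for the relation $\theta(-\rho)=1-\theta(\rho)$.

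## 5. Attaining the exponent within the empirical Bayesian framework

### 5.1. The criterion

Let microphones at $x_1,\dots,x_M\in A$ record

$$p_i=Hq(x_i)+\beta n_i,$$

where the $n_i$ are independent standard complex Gaussian variables and $\beta$ is unknown. Write $\mathbf Hq=(Hq(x_i))_{i\le M}$. As an operator from $L^2(\Gamma)$ to $\mathbb C^M$, $\mathbf H$ has singular values $s_1\ge\dots\ge s_M$. Let $y_j$ be the coordinates of $\mathbf p$ in the basis of left singular vectors. The Tikhonov solution and the Bayesian cost function are

$$q_\eta=\mathbf H^*(\mathbf H\mathbf H^*+\eta\mathbf I)^{-1}\mathbf p,\qquad J(\eta)=\sum_{j=1}^M\ln(s_j^2+\eta)+M\ln\Big(\frac1M\sum_{j=1}^M\frac{|y_j|^2}{s_j^2+\eta}\Big).\tag{8}$$

This is Eq. (26) of Ref. [1] for one snapshot and a spatially white prior. The parameter $\eta$ is written $\eta^2$ there. Both expressions extend continuously to $\eta=\infty$.

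The array may depend on $\beta$. With $h=\sup_{x\in A}\min_i|x-x_i|$, assume that

$$h\ln^2(1/\beta)\to0\quad\text{and}\quad\frac{\ln M}{\ln(1/\beta)}\to0\qquad\text{as }\beta\to0.\tag{9}$$

A regular grid of about $\ln^5(1/\beta)$ microphones satisfies these conditions.

### 5.2. Accuracy and sensitivity to regularization

**Theorem 4.** *Assume (9) and let $\rho\ge0$.*

*(a) Suppose $A\supset\Gamma_\rho$. Let $q$ be a fixed element of $L^2(\Gamma)$, or a fixed distribution with compact support in $\Gamma$, such as a finite set of monopoles. Fix $T\ge0$, $z>0$ and $0<\vartheta<\min\{z/d,\theta(\rho)\}$. With probability tending to one as $\beta\to0$, the function $J$ attains its minimum on $(0,\infty]$, and every $\eta$ with $J(\eta)\le\min J+T$ satisfies*

$$E_z(q_\eta-q)\le\beta^{\vartheta}\qquad\text{and}\qquad|W(q_\eta)-W(q)|\le\beta^{\vartheta}.$$

*(b) Suppose $\Gamma\supset A_\rho$. Let $\vartheta>\theta(-\rho)$ and $0\ne q_0\in L^2(\Gamma)$. Every estimator $\widehat W$, even one that uses $\beta$, satisfies*

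$$\limsup_{\beta\to0}\ \sup_{\|q-q_0\|\le1}\ \mathbb P_q\big(|\widehat W-W(q)|\ge\beta^{\vartheta}\big)\ge\tfrac12 .$$

PROOF. See Appendix E.

When $A=\Gamma$, the Bayesian estimate of the power attains every exponent below $1/2$, and no method can guarantee an exponent above $1/2$ on a ball of sources. Part (a) also bears on the insensitivity observed in Ref. [1]: all the parameter values that the criterion finds plausible give nearly the same power, and that power is nearly correct.

## 6. Conclusion

For a planar source in free field, the stability of sound power on a finite aperture is governed by one explicit function of the overhang. Empirical Bayesian regularization reaches the corresponding accuracy on dense covering arrays, without knowledge of the noise level or the source strength.

Three questions remain open. For a fixed pair $A\ne\Gamma$, the results bound $\Theta(\Gamma,A)$ from one side only and do not compute it. The growth of the constants with $kd$ has not been quantified. Curved source surfaces are not covered.

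## Appendix A. A window function

Fix $\rho,d>0$. On the strip $|\operatorname{Im}x|\le d/2$ define

$$\Phi(x)=\arccos\frac{\cosh(\pi x/d)}{\cosh(\pi\rho/2d)},\qquad \chi(x)=\frac{d^2}{d^2+x^2},\tag{A.1}$$

with the principal branch. Call the set $\{x\in\mathbb R:|x|\ge\rho/2\}$ *the rays*. The argument of the arccosine has non-negative real part in the strip. It is purely imaginary on the two edges, and it lies in $[1,\infty)$ exactly on the rays. Hence:

- $\Phi$ is holomorphic off the rays, with $0\le\operatorname{Re}\Phi\le\pi/2$, and $\operatorname{Re}\Phi=\pi/2$ on the edges.
- On the rays, the limits of $\Phi$ from above and below are purely imaginary and opposite.
- $\Phi$ is real on $[-\rho/2,\rho/2]$ and on $[-id/2,id/2]$, and $\Phi(0)=\pi(\theta(\rho)-\frac12)$.

The last equality is the identity $\arccos(1/\cosh\tau)=2\arctan e^\tau-\pi/2$ for $\tau\ge0$.

**Lemma 1.** *Let $0\le\gamma<2\theta(\rho)-1$. For $L\ge0$ put $w(t)=\max\{1,e^{L-d|t|}\}$. There is an even function $m\ge1$ on $\mathbb R$, the Fourier transform of a finite measure on $[-\rho,\rho]$, such that*

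$$c\,w^\gamma\le m\le C\,w,\tag{A.2}$$

*where $c$ and $C$ depend only on $\rho,d,\gamma$. On $L^2(\mathbb R^2)$, the operator $m(|D|)$ enlarges supports by at most $\rho$.*

PROOF. Put $\gamma_0=2\theta(\rho)-1$. For $\ell\ge0$, the function $F_\ell=\chi\cosh(\ell\Phi/\pi)$ is continuous across the rays, hence holomorphic in the strip. It satisfies $|F_\ell|\le|\chi|e^{\ell/2}$ in the strip and $|F_\ell|\le\chi$ on the rays. Define the real even function

$$n_\ell(t)=\int_{-\rho/2}^{\rho/2}F_\ell(x)e^{-itx}\,dx .$$

Write this as the integral over $\mathbb R$ minus the integral over the rays. Moving the first contour to an edge of the strip gives

$$|n_\ell(t)|\le C\big(1+e^{(\ell-d|t|)/2}\big).\tag{A.3}$$

For $|t|\le2/\rho$, one has $\cos tx>1/2$ and $F_\ell>0$ on the interval of integration. Also $\Phi(x)\ge\Phi(0)-C|x|$ near $0$. Keeping only $|x|\le c/(1+\ell)$ gives

$$n_\ell(t)\ge\frac{c\,e^{\gamma_0\ell/2}}{1+\ell}\qquad(|t|\le2/\rho).\tag{A.4}$$

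Let $t_j=2j/\rho$ and $\ell_j=L-dt_j$, for the integers $j\ge0$ with $\ell_j\ge0$. Set

$$m(t)=1+\sum_j\frac{n_{\ell_j}(t-t_j)^2+n_{\ell_j}(t+t_j)^2}{(1+\ell_j)^2}.$$

Each term is the Fourier transform of a finite measure on $[-\rho,\rho]$. Since $\ell_j-d|t\pm t_j|\le L-d|t|$ and $\sum_j(1+\ell_j)^{-2}\le C$, the bound (A.3) gives $m\le Cw$.

For $0\le t\le L/d$, choose $j$ with $t_j\le t<t_j+2/\rho$. Then (A.4) gives

$$m(t)\ge c\,e^{\gamma_0\ell_j}(1+\ell_j)^{-4}\ge c\,e^{\gamma\ell_j}\ge c\,w(t)^\gamma .$$

For $t>L/d$, the lower bound follows from $m\ge1$.

Finally, $m$ is even, so $m(|D|)$ is a superposition of the operators $\cos(x|D|)$ with $|x|\le\rho$. These solve the wave equation, which has unit propagation speed. ∎

## Appendix B. Proof of Theorem 1

The kernel of $H$ is smooth, so every Sobolev norm of $Hq$ on a bounded Lipschitz domain $\Omega$ is $O(\|q\|)$. Sobolev interpolation therefore gives, for all $r\ge0$ and $0<\varepsilon<1$,

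$$\|Hq\|_{H^r(\Omega)}\le C\,\|Hq\|_{L^2(\Omega)}^{1-\varepsilon}\,\|q\|^{\varepsilon}.\tag{B.1}$$

In this appendix, (B.1) is used only when $\rho=0$.

*Step 1: correction of the phase.* Let $\varphi(\xi)=\pi/4+d\sqrt{(k^2-|\xi|^2)_+}$. By (1), $e^{-i\varphi}\sigma=e^{\pm i\pi/4}|\sigma|$. Now $e^{-i\varphi}$ is a continuous function of $(1+|\xi|^2)^{-1}\in[0,1]$. By Weierstrass' theorem there is a polynomial $R$, of degree $N$ say, with

$$\big|R\big((1+|\xi|^2)^{-1}\big)-e^{-i\varphi(\xi)}\big|\le\tfrac14 .$$

The polynomial $P_0(\xi)=(1+|\xi|^2)^NR\big((1+|\xi|^2)^{-1}\big)$ then satisfies

$$|P_0|\le C(1+|\xi|^2)^N,\qquad\operatorname{Re}(P_0\sigma)\ge c\,(1+|\xi|^2)^N|\sigma|.\tag{B.2}$$

*Step 2: localization.* Assume $\rho>0$. Choose $0<\rho'<\rho$ and $d'>d$ so close to $\rho$ and $d$ that

$$\vartheta d'\le z,\qquad \vartheta<\theta':=\tfrac2\pi\arctan e^{\pi\rho'/2d'} .$$

Choose $\gamma\in[0,2\theta'-1)$ with $2\vartheta\le1+\gamma$.

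Let $\varepsilon=(\rho-\rho')/2$, and let $b\ne0$ be smooth and supported in $|x|\le\varepsilon/2$. The function $S=(1+|\xi|^2)^{-N}*|\hat b|^2$ lies between two positive multiples of $(1+|\xi|^2)^{-N}$. Its inverse Fourier transform is supported in $|x|\le\varepsilon$. Thus $P=P_0S$ is bounded, and the kernel of $P(D)$ is supported in $|x|\le\varepsilon$. By (B.2) and $d'>d$,

$$\operatorname{Re}(P\sigma)\ge c|\sigma|\ge c\,\nu\,e^{-d'|\xi|}.\tag{B.3}$$

Let $U$ be the closure of $\Gamma_{\rho'}$. On $U$ one has $P(D)Hq=P(D)(1_AHq)$. Therefore

$$\|P(D)Hq\|_{L^2(U)}\le C\delta.\tag{B.4}$$

*Step 3: energy inequality.* Apply Lemma 1 with $\rho',d',\gamma$ and $L=\ln(1/\delta)$, and regard $m$ and $w$ as functions of $|\xi|$. Put

$$X=\int m\,\nu\,e^{-d'|\xi|}\,|\hat q|^2\,d\xi ,$$

which is finite because $\hat q$ is bounded. The function $m(|D|)q$ is supported in $U$, and $P\sigma\hat q$ is integrable. Fourier inversion, (B.3) and (B.4) give

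$$cX\le\operatorname{Re}\int P\sigma m|\hat q|^2d\xi=4\pi^2\operatorname{Re}\int_U P(D)Hq\;\overline{m(|D|)q}\,dx\le C\delta\,\|m\hat q\| .$$

Where $|\xi|\le L/d'$, (A.2) gives $m^2\le C\,m\,e^{-d'|\xi|}/\delta$. Elsewhere it gives $m\le C$. Hence $\|m\hat q\|^2\le C(X/\delta+1)$. It follows that $X/\delta\le C(X/\delta+1)^{1/2}$, so that

$$X\le C\delta.\tag{B.5}$$

*Step 4: conclusion.* Since $m\ge1$, and $\nu\le2$ for $|\xi|\ge k+1$, one has $\int\nu|\hat q|^2\le C(X+1)\le C$. Where $|\xi|\le L/d'$, (A.2) gives $w^{1+\gamma}\le C\,m\,e^{-d'|\xi|}/\delta$. Elsewhere $w=1$. By (B.5),

$$\int\nu\,w^{1+\gamma}|\hat q|^2\,d\xi\le C .$$

Finally $e^{-d'|\xi|}\le\delta w$, so

$$e^{-2z|\xi|}\le e^{-2\vartheta d'|\xi|}\le\delta^{2\vartheta}w^{1+\gamma}.$$

This proves (6). None of the constants depends on $\Gamma$ or $A$.

*Step 5: the case $\rho=0$.* Choose $\varepsilon>0$ and $d'>d$ such that $\vartheta_1=\vartheta/(1-\varepsilon)$ satisfies $\vartheta_1\le1/2$ and $\vartheta_1d'\le z$. Take $P=P_0$, $U=\Gamma$, $m=1$ and $\gamma=0$. Then (A.2) and (B.3) hold. By (B.1), so does (B.4) with $\delta^{1-\varepsilon}$ in place of $\delta$. Steps 3 and 4, applied with $\delta^{1-\varepsilon}$ and $\vartheta_1$, give $E_z(q)\le C\delta^{\vartheta}$. ∎

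## Appendix C. Proof of Theorem 2

It suffices to treat $\vartheta<1$. For $v\in L^2(\Gamma)$ define

$$B(v)=\int_{|\xi|<k}\frac{\hat v\,\overline{\hat q_0}}{|\mu|}\,d\xi=\int_\Gamma vf\,dx,\qquad f(x)=\int_{|\xi|<k}\frac{e^{-i\xi\cdot x}\,\overline{\hat q_0(\xi)}}{|\mu|}\,d\xi .$$

The spectrum of $f$ lies in $|\xi|\le k$. Moreover $f\neq0$, because $\hat q_0$ is entire and non-zero.

The functional $B$ is bounded, and $W(q_0+v)-W(q_0-v)=4\operatorname{Re}B(v)$. The phase of $v$ can be chosen freely. It is therefore enough to show that no constant $C$ satisfies

$$|B(v)|\le C\,\|v\|^{1-\vartheta}\,\|Hv\|_{L^2(A)}^{\vartheta}\qquad\text{for all }v\in L^2(\Gamma).\tag{C.1}$$

Assume (C.1).

*Step 1: sources on the array.* This step is the usual duality between stability and the cost of approximation; see e.g. Ref. [22]. For each integer $j\ge0$, (C.1) implies

$$|B(v)|\le C\big(e^{-\vartheta j}\|v\|+e^{(1-\vartheta)j}\|Hv\|_{L^2(A)}\big).$$

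By the Hahn–Banach theorem, the functional $(v,Hv)\mapsto B(v)$ extends to $L^2(\Gamma)\times L^2(A)$ with the same bound. The kernel of $H$ is symmetric, so the extension provides $\phi_j\in L^2(A)$ with

$$\|\phi_j\|\le Ce^{(1-\vartheta)j},\qquad\|f-H\phi_j\|_{L^2(\Gamma)}\le Ce^{-\vartheta j}.\tag{C.2}$$

*Step 2: reciprocity.* Since $\vartheta>1-\theta(\rho)$, one can choose $\vartheta'$ with $1-\vartheta<\vartheta'<\theta(\rho)$. Let $z=\theta(\rho)d$, so that $z<d$.

Apply Theorem 1 with source region $A$, aperture $\Gamma$ and $\delta=e^{-j}$ to the source $c\,e^{-(1-\vartheta)j}(\phi_{j+1}-\phi_j)$. For small $c$, its hypotheses hold by (C.2). This gives

$$E_z(\phi_{j+1}-\phi_j)\le Ce^{-\lambda j},\qquad\lambda=\vartheta+\vartheta'-1>0 .$$

Hence $\hat\phi_j$ converges in $L^2(\nu e^{-2z|\xi|}d\xi)$ to a limit $\Psi$, at the rate $e^{-\lambda j}$.

For $0<\varepsilon<d-z$, the Cauchy–Schwarz inequality shows that $\sigma\hat\phi_j\to\sigma\Psi$ in $L^1(e^{\varepsilon|\xi|}d\xi)$. Thus $H\phi_j$ converges uniformly on $\mathbb R^2$ to a real-analytic function. By (C.2), this function equals $f$ on $\Gamma$, hence everywhere. So $\sigma\Psi=\hat f$, and $\Psi=0$ for $|\xi|>k$. On the annulus $\mathcal A=\{k<|\xi|<k+1\}$, it follows that

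$$\|\hat\phi_j\|_{L^2(\mathcal A)}\le Ce^{-\lambda j}.\tag{C.3}$$

*Step 3: contradiction.* There is $C_0>1$ such that every polynomial $\Pi$ of degree at most $n$, with $n\ge1$, satisfies

$$\sup_{|\xi|\le k}|\Pi|\le C_0^n\|\Pi\|_{L^2(\mathcal A)}.$$

To see this, expand $\Pi$ in Legendre polynomials on a square contained in $\mathcal A$. These grow at most exponentially with their degree on bounded sets.

Fix $a>0$ with $a\ln C_0<\lambda$. Let $\Pi_j$ be the Taylor polynomial of $\hat\phi_j$ at $0$, of degree $n=\lceil aj\rceil$. Since $A$ is bounded, for $|\xi|\le k+1$ and large $j$,

$$|\hat\phi_j(\xi)-\Pi_j(\xi)|\le Ce^{j}\,\frac{C^{n+1}}{(n+1)!}\le e^{-\lambda j}.$$

Together with (C.3), this gives $\sup_{|\xi|\le k}|\hat\phi_j|\le C\,C_0^{aj}e^{-\lambda j}\to0$. So $\Psi$ also vanishes for $|\xi|<k$. Then $f=0$, a contradiction. ∎

## Appendix D. Proof of Theorem 3

A source is first built on a half-plane by Wiener–Hopf factorization [23], and then cut off. Choose $r>\rho$ with $\theta(r)<\vartheta$, and $0<\varepsilon<(r-\rho)/2$. Put $L=\ln(1/\delta)$ and $w(t)=\max\{1,e^{L-d|t|}\}$.

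*Step 1: a function with a gap.* Define $\Phi$ by (A.1) with $r$ in place of $\rho$, and let $K=\chi e^{-L\Phi/\pi}$. Then $|K|\le|\chi|$ in the strip and $|K|=|\chi|\delta^{1/2}$ on its edges. The jump

$$\psi(x)=K(x+i0)-K(x-i0),\qquad x\in\mathbb R,$$

vanishes for $|x|<r/2$ and satisfies $|\psi|\le2\chi$. Moving the two contours in $\hat\psi$ to the edges of the strip gives a second bound. Together they read

$$|\hat\psi(t)|\le C\min\{1,\delta^{1/2}e^{d|t|/2}\}=C\,w(t)^{-1/2}.\tag{D.1}$$

Write $\psi=\psi_{\rm left}+\psi_{\rm right}$, with supports in $x\le-r/2$ and $x\ge r/2$. For $\hat\psi_{\rm left}$, the same deformation leaves an integral along the imaginary axis. For $|t|\le k$,

$$\hat\psi_{\rm left}(t)=-i\int_{-d/2}^{d/2}\chi(iy)\,e^{-L\Phi(iy)/\pi}\,e^{ty}\,dy+O(\delta^{1/2}).$$

The integrand is positive, and $\Phi(iy)\le\Phi(0)+C|y|$. Keep only $|y|\le1/L$ and note that $\theta(r)-1/2<1/2$. For small $\delta$, this gives

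$$|\hat\psi_{\rm left}(t)|\ge c\,L^{-1}\delta^{\theta(r)-1/2}\qquad(|t|\le k).\tag{D.2}$$

*Step 2: factorization.* Write $\xi=(t,\tau)$ with $|\tau|\le k/2$, and let $\kappa=\sqrt{k^2-\tau^2}$. Then $\mu=\mu_+\mu_-$, where

$$\mu_+=\sqrt{t+\kappa+i0},\qquad\mu_-=\sqrt{t-\kappa-i0}$$

extend holomorphically to $\operatorname{Im}t>0$ and $\operatorname{Im}t<0$ respectively.

Let $a=L-d\mu$ where $\operatorname{Re}\mu\le L/d$, and $a=0$ elsewhere. This function of $t$ is Hölder continuous and compactly supported. It satisfies

$$|e^{-d\mu}-\delta e^{a}|\le\delta.\tag{D.3}$$

By the Plemelj formulae, $a=a_++a_-$ with $a_\pm=\frac12(a\pm i\mathcal Ha)$, where $\mathcal H$ is the Hilbert transform. The functions $a_+$ and $a_-$ extend to bounded holomorphic functions in the upper and lower half-planes.

Now $\operatorname{Re}a=\ln w+O(1)$. Also $\operatorname{Im}a=d\sqrt{(\kappa^2-t^2)_+}$, whose Hilbert transform is bounded by $d\kappa$. Hence, uniformly in $L$, $\tau$ and real $t$,

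$$c\,w^{1/2}\le|e^{a_\pm}|\le C\,w^{1/2}.\tag{D.4}$$

*Step 3: the source.* Let $b\ge0$ be a non-zero smooth function supported in $(-\varepsilon,\varepsilon)$. Define $g$ and $q$ by

$$\hat g=1_{|\tau|\le k/2}\;\hat b(t)\,\mu_+\,e^{-a_+}\,\hat\psi_{\rm left}(t),\qquad q=-(\Delta+k^2)g,$$

so that $\hat q=\mu^2\hat g$. Since $\hat b$ decays rapidly, $\|g\|_{H^2}\le C$. The factor $\mu_+e^{-a_+}$ is holomorphic and of polynomial growth for $\operatorname{Im}t>0$. By the Paley–Wiener theorem, $g$ is supported in $x_1\le-r/2+\varepsilon$.

On a fixed neighbourhood of $\xi=0$, (D.2) and (D.4) give $|\hat q|\ge cL^{-1}\delta^{\theta(r)}$. Hence

$$W(q)^{1/2}\ge c\,L^{-1}\delta^{\theta(r)}.\tag{D.5}$$

By (D.3), up to an error of $L^2$ norm $O(\delta)$, the function $2\sigma\hat q=\mu e^{-d\mu}\hat g$ equals

$$\delta\,1_{|\tau|\le k/2}\;\hat b(t)\,(t+\kappa)\,\mu_-\,e^{a_-}\big(\hat\psi-\hat\psi_{\rm right}\big).$$

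The term containing $\hat\psi$ has $L^2$ norm $O(\delta)$, by (D.1) and (D.4). By the Paley–Wiener theorem, the other term is the transform of a function supported in $x_1\ge r/2-\varepsilon$. Therefore

$$\|Hq\|_{L^2(\{x_1<r/2-\varepsilon\})}\le C\delta.\tag{D.6}$$

*Step 4: cut-off.* Multiply $g$ by smooth cut-offs tending to $1$. The products converge to $g$ in $H^2$. The multipliers $\mu^2\sigma$ and $1_{|\xi|<k}|\mu|^{3/2}$ are bounded. So (D.5), (D.6) and $\|q\|\le C$ persist for a compactly supported source in $x_1\le-r/2+\varepsilon$.

Its support is a compact subset of the open half-plane $x_1<r/2-\varepsilon-\rho$. It thus lies in a disc $\Gamma$ contained in that half-plane, and then $\Gamma_\rho\subset\{x_1<r/2-\varepsilon\}$. Dividing $q$ by a constant and using $\theta(r)<\vartheta$ proves the first assertion.

For the second, let $\hat g$ equal $L^{-2}$ on the unit disc centred at $(L/d,0)$ and zero elsewhere. Then $q=-(\Delta+k^2)g$ satisfies

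$$\|q\|\le C,\qquad\|Hq\|_{L^2(\mathbb R^2)}\le C\delta,\qquad E_z(q)\ge c\,\delta^{z/d}.$$

The multiplier $\mu^2\nu^{1/2}e^{-z|\xi|}$ is bounded, so the same cut-off applies. Any disc containing the support will do. ∎

## Appendix E. Proof of Theorem 4

Put $L=\ln(1/\beta)$. All inequalities are meant for small $\beta$. Since $M$ discs of radius $h$ cover $A$, (9) implies $M/L^4\to\infty$.

For part (a), fix $\vartheta'$ with $\vartheta<\vartheta'<\min\{z/d,\theta(\rho)\}$, and $0<\varepsilon<(\vartheta'-\vartheta)/2$. Set

$$\eta_0=\beta^{2+\varepsilon},\qquad\eta_1=\beta^{2+2\varepsilon}.$$

*Step 1: approximation of the source.* There is $\tilde q\in L^2(\Gamma)$ with

$$\|\tilde q\|\le\beta^{-\varepsilon/2},\qquad E_z(q-\tilde q)+\sup|H(q-\tilde q)|\le\beta^2.\tag{E.1}$$

If $q\in L^2(\Gamma)$, take $\tilde q=q$. Otherwise $|\hat q|\le C(1+|\xi|)^s$ for some $s\ge0$. Take $\tilde q=q*t^{-2}b(\cdot/t)$ with $t=\beta^{\varepsilon/(2s+4)}$, where $b$ is smooth, compactly supported, and satisfies $1-\hat b(\xi)=O(|\xi|^R)$. Then $\|\tilde q\|\le Ct^{-s-1}$ and both errors are $O(t^R)$. A large enough $R$ gives (E.1).

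*Step 2: singular values and sampling.* The kernel of $H$ is holomorphic in $x$ for $|\operatorname{Im}x|<d$. Truncate its Chebyshev expansion on a square containing $A$. This gives polynomials $\Pi_nf$, linear in $f\in L^2(\Gamma)$ and of degree at most $n$ in each variable, with

$$\sup_A|Hf-\Pi_nf|\le Ce^{-cn}\|f\| .$$

Since $\Pi_n$ has rank at most $(n+1)^2$, it follows that $s_j^2\le CMe^{-c\sqrt j}$. In particular, only $O(L^2)$ of the $s_j^2$ exceed $\eta_0$. Considering a single microphone shows that $s_1^2\ge c$. Hence

$$s_1^2\ge\eta_0,\qquad s_{\lceil M/2\rceil}^2\le\eta_1,\qquad\sum_j\ln(1+s_j^2/\eta_0)\le CL^3+M\ln2\le M.\tag{E.2}$$

On a bounded domain with an interior cone condition, every polynomial $\Pi$ of degree at most $ch^{-1/2}$ satisfies $\sup_A|\Pi|\le C\max_i|\Pi(x_i)|$ [24, Theorem 3.8]. Apply this with $n$ of order $h^{-1/2}$. Since $n/L\to\infty$ by (9),

$$\|Hf\|_{L^2(A)}\le C\|\mathbf Hf\|+\beta^2\|f\|\qquad\text{for all }f\in L^2(\Gamma).\tag{E.3}$$

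*Step 3: the criterion fits the data.* Let

$$Q(\eta)=\sum_j\frac{\eta|y_j|^2}{s_j^2+\eta}=\min_f\big(\|\mathbf p-\mathbf Hf\|^2+\eta\|f\|^2\big).$$

The minimum is attained at $q_\eta$, and $J(\eta)=\sum_j\ln(1+s_j^2/\eta)+M\ln(Q(\eta)/M)$.

With probability at least $1-1/M$ one has $\|\mathbf n\|^2\le2M$. Taking $f=\tilde q$ then gives $Q(\eta_0)\le CM\beta^2$. By (E.2),

$$J(\eta)\le J(\eta_0)+T\quad\Longrightarrow\quad Q(\eta)\le CM\beta^2.\tag{E.4}$$

*Step 4: the criterion rejects very small parameters.* The claim is that

$$\mathbb P\big(J(\eta)\le J(\eta_0)+T\text{ for some }\eta\le\eta_1\big)\le CM\beta^{\varepsilon/2}\to0.\tag{E.5}$$

Put $g_j=\eta_0/(s_j^2+\eta_0)$ and $Y_j=\sqrt{g_j}\,y_j/\beta$. The $Y_j$ are independent complex Gaussian variables with variances $g_j$. The variational formula for $Q$, applied to the noise-free data with $f=\tilde q$, shows that $\sum_j|\mathbb EY_j|^2\le2$.

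Fix $\eta\le\eta_1$ and set

$$r_j=\frac{s_j^2+\eta_0}{s_j^2+\eta},\qquad a_j=\frac{r_j}{\big(e^{T+1}\prod_lr_l\big)^{1/M}} .$$

Then $1\le r_1\le\dots\le r_M$ and $\prod_ja_j=e^{-T-1}$. By (8), the event $J(\eta)\le J(\eta_0)+T+1$ is the event $\sum_j(1-a_j)|Y_j|^2\ge0$. With $\tau_j=(1-a_j)/2<1/2$, Markov's inequality bounds its probability by

$$\prod_j\mathbb E\,e^{\tau_j|Y_j|^2}=\prod_j\frac{1}{1-\tau_jg_j}\exp\Big(\frac{\tau_j|\mathbb EY_j|^2}{1-\tau_jg_j}\Big)\le e^2\prod_j\frac1{1-\tau_jg_j}.$$

If $a_j\le1$, then $1-\tau_jg_j\ge(1+a_j)/2$. If $a_j>1$, then $1-\tau_jg_j\ge g_j(1+a_j)/2$. In the latter case, (E.2) gives

$$r_j\ge\Big(\prod_lr_l\Big)^{1/M}\ge r_{\lceil M/2\rceil}^{1/2}\ge(\beta^{-\varepsilon}/2)^{1/2}\ge M,$$

so that $g_j\ge1-1/r_j\ge1-1/M$. The probability is therefore at most

$$C\prod_j\frac2{1+a_j}\le C\prod_j\frac{2\sqrt{a_j}}{1+a_j}\le C\sqrt{\frac{a_1}{a_M}}\le C\sqrt{\frac{s_M^2+\eta}{\eta_0}}.\tag{E.6}$$

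Here the factors with $1<j<M$ were bounded by $1$, and $r_1\le2$ was used.

To cover all $\eta\le\eta_1$, note from (8) that $|J'(\eta)|\le M/(s_M^2+\eta)$. Consider the positive numbers $\eta^{(l)}$ defined by

$$s_M^2+\eta^{(l)}=(s_M^2+\eta_1)e^{-l/M},\qquad l=0,1,\dots$$

For each $\eta\le\eta_1$, the smallest $\eta^{(l)}\ge\eta$ satisfies $|J(\eta)-J(\eta^{(l)})|\le1$. Summing (E.6) over $l$, with $s_M^2\le\eta_1$, proves (E.5).

*Step 5: conclusion of (a).* Outside the exceptional events of Steps 3 and 4, $J$ attains its minimum on $[\eta_1,\infty]$. Moreover, every $\eta$ with $J(\eta)\le\min J+T$ satisfies $\eta>\eta_1$ and $Q(\eta)\le CM\beta^2$. Thus

$$\|q_\eta\|^2\le CM\beta^{-2\varepsilon},\qquad\|\mathbf p-\mathbf Hq_\eta\|^2\le CM\beta^2 .$$

For $f=q_\eta-\tilde q$, (E.1) and (E.3) now give $\|f\|\le\beta^{-2\varepsilon}$ and $\|Hf\|_{L^2(A)}\le\beta^{1-2\varepsilon}$. Theorem 1, applied to $\beta^{2\varepsilon}f$ with $\delta=\beta$, yields

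$$E_z(q_\eta-q)\le C\beta^{\vartheta'-2\varepsilon}+\beta^2=o(\beta^\vartheta).$$

The bound on the power follows from (4).

*Step 6: proof of (b).* This is the standard two-point argument. Choose $0<\varepsilon<1/2$ with $(1-2\varepsilon)\vartheta>\theta(-\rho)$. Apply Theorem 2 with the exponent $(1-2\varepsilon)\vartheta$, and take $\beta=\delta_n^{1-2\varepsilon}$. For $n\ge2$, the powers of $q_0\pm v_n$ differ by at least $2\beta^\vartheta$.

By (B.1) and Sobolev embedding, $\sup_A|Hv_n|\le C\delta_n^{1-\varepsilon}$. The total variation distance between the two laws of $\mathbf p$ is therefore at most

$$C\|\mathbf Hv_n\|/\beta\le C\sqrt M\,\delta_n^{\varepsilon}\to0 .$$

The two events $|\widehat W-W(q_0\pm v_n)|<\beta^\vartheta$ are disjoint. One of them thus has probability at most $1/2+o(1)$ under its own law. ∎
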